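# How Many Arms Should Be Kept? Infinitely Many-armed Rotting Bandits with Delayed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely many-armed bandits with rested rotting when rewards arrive after $D$ rounds and the agent can keep at most $M$ arms. Without delay, the algorithm of Kim, Vojnović and Yun holds one arm at a time and pays for a large drop only once. We show that both features are lost under delay. We determine the minimax regret, up to logarithmic factors, for every delay, memory size, reservoir exponent, and pair of slow and abrupt rotting budgets. A second memory slot changes the exponents of the regret, and the cost of delay need not be additive even with unlimited memory. We also characterize what can be achieved when the budgets are unknown. Every policy is dominated, up to logarithmic factors and for all budgets at once, either by a member of an explicit one-parameter family or by always pulling a new arm.

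## 1 Introduction

In an infinitely many-armed bandit, an agent draws arms from a reservoir and decides how long to stay with each [3, 4]. In a rested rotting bandit, pulling an arm may lower its mean reward [5, 6]. Together these model a large catalogue of items that wear out with use.

Kim, Vojnović and Yun introduced the combined problem [2]. In [1], they treated slow rotting, where the total decrease is at most $V$, and abrupt rotting, where there are at most $S$ decreases. For a uniform reservoir and horizon $T$, they obtained the optimal rates $\sqrt T+V^{1/3}T^{2/3}$ and $\sqrt{ST}+V$. Suk and Kim [7] later removed the need to know the budgets when rewards are bounded.

Two features of the results in [1] prompt our question. First, their algorithm never returns to an arm, so one memory slot is enough. Second, their model allows drops of any size, yet the abrupt rate contains $V$ only once, because a single pull exposes a large drop. Both features rely on seeing each reward before the next pull. In advertising or recommendation, many pulls may be made before the first response arrives, and only a limited number of items can be kept available. We therefore ask: *when rewards are late, how many arms should be kept, and how should they be used?*

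Delay costs only an additive term in stationary stochastic bandits with finitely many arms [8]. Bounded arm memory has been studied for stationary arms without delay [9, 10]. Recent work combines batches with memory measured in bits [11, 12], or limits the number of pending observations that can be tracked [13]. We know of no earlier result on delayed rewards for rotting arms drawn from a reservoir.

Delay has two effects in our setting. A new arm occupies a slot for $D$ rounds before anything is known about it, so memory limits how quickly rotted arms can be replaced. Also, a rotted arm keeps being pulled until the evidence arrives. The agent can limit this exposure by rotating among several good arms, but it must first find them.

**Table 1.** Minimax regret for a uniform reservoir, up to logarithmic factors and capped at $T$. The last two rows follow from Corollaries 3.2 and 4.3.

| Setting | Slow rotting | Abrupt rotting ($V\ge S$) |
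|---|---|---|
| No delay [1] | $\sqrt T+V^{1/3}T^{2/3}$ | $\sqrt{ST}+V$ |
| Delay $D$, $M=1$ | $\sqrt{DT}+(DV)^{1/3}T^{2/3}$ | $\sqrt{DST}+DV$ |
| Delay $D$, $M\ge2$ | $\sqrt T+V^{1/3}T^{2/3}+D+\sqrt{DVT/M}$ | $\sqrt{ST}+V+D+DV/M+(DVT)^{1/3}$ |

**Summary of our Contributions.**

- We give a family of policies $\pi_m$, where $m$ is the number of arms in rotation. They use no knowledge of the budgets or the reservoir (Theorem 3.1).
- We prove that every nontrivial policy is dominated, up to logarithmic factors, by a single $\pi_m$ for all budgets simultaneously (Theorem 4.2). This gives the minimax regret in all parameters (Corollary 4.3).
- We show that delay and rotting interact even with unlimited memory. For a uniform reservoir, a delay of $\sqrt T$ alone permits regret $\tilde O(\sqrt T)$, and so does one drop of size $\sqrt T$ alone. Together they force regret $\tilde\Omega(T^{2/3})$.
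- With delay, it is in general impossible to be minimax optimal for all budgets at once (Remark 4.4). It becomes possible when the means stay in $[0,1]$ (Theorems 3.3 and 4.1).

## 2 Problem Statement

We use the reward model of [1]. In round $t\in[T]$, with $T\ge3$, the agent pulls an arm $a_t$ and earns $r_t=\mu_t(a_t)+\eta_t$. The noise $\eta_t$ is 1-sub-Gaussian given the past and $\mu_t(a_t)$. We call $1-\mu_t(a_t)$ the *gap* of the pull and $1-r_t$ its *loss*.

When an arm $a$ is first pulled, its initial gap $\Delta(a)\in[0,1]$ is drawn from a fixed reservoir, independently of the past. For constants $\beta,c_1,c_2>0$,

$$c_1x^\beta\le \mathbb P(\Delta(a)<x)\le c_2x^\beta\qquad(0<x\le1).\tag{1}$$

In particular, $\bar\Delta=\mathbb E[\Delta(a)]$ is bounded below by a positive constant.

**Assumption 2.1 (Adaptive Adversary).** After round $t$, an adversary who sees the entire past lowers the mean of $a_t$ by some $\rho_t\ge0$. At most $S$ of the $\rho_t$ are nonzero, and $\sum_t\rho_t\le V$. Here $S\in[T]$ and $0\le V\le T$.

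Slow rotting is the case $S=T$. As in [1], means may become negative.

**Assumption 2.2 (Delay and Memory).** Let $D\in[T]$ and $M\in\{1,2,\dots,\infty\}$. In round $t$, the agent knows only the rewards $r_1,\dots,r_{t-D}$. It chooses $a_t$, which is new or belongs to $\mathcal M_{t-1}$, together with a set $\mathcal M_t$ such that

$$a_t\in\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{a_t\},\qquad|\mathcal M_t|\le M.$$

Initially $\mathcal M_0=\emptyset$.

Thus $D=1$ means no delay, and a discarded arm cannot be recalled. There is no limit on stored statistics.

The regret of a policy $\pi$ is $R^\pi(T)=\sum_{t=1}^T(1-\mu_t(a_t))$. Let $W^\pi(S,V)$ be the supremum of $\mathbb E[R^\pi(T)]$ over the adversaries of Assumption 2.1. We write $L=\log T$ and $\Lambda=D/M$. Constants $c,C$ depend only on $\beta,c_1,c_2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $L$.

## 3 Algorithms and Regret Analysis

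Our bounds use two functions of a gap $x\in(0,1]$:

$$k(x)=\min\{S,V/x\},\qquad
\theta(x)=\begin{cases}x^{-2}+Dx^{-\beta-1}&\text{for }M=1,\\ x^{-2}+x^{-\beta-1}+\Lambda x^{-\beta}&\text{for }M\ge2.\end{cases}$$

The adversary can spoil about $k(x)$ arms of gap $x$. Finding one such arm, while losing about $x$ per round, takes about $\theta(x)$ rounds on average. For integers $1\le m\le\min\{M,D\}$, define

$$\Psi_m=\max_{0<x\le1}x\min\{T,\,(m+k(x))\theta(x)\},\qquad
\mathcal R_m(S,V)=D+\frac{DV}{m}+\Psi_m.\tag{2}$$

Let $\omega(u)=\sqrt{12uL}$. A run of $u$ successive pulls of an arm *fails at $z$* if its total loss exceeds $uz+\omega(u)$. This is the UCB threshold test of [1].

Algorithm 1 holds an *incumbent* and a *level* $x$ that bounds the incumbent's initial gap. It tests new *candidates* in parallel, for at most $u_x=\lceil768L/x^2\rceil$ pulls each. Keeping an incumbent against a stream of challengers is familiar from streaming bandits [10]. Here the tests are *paced* by pulls of the incumbent, which keeps the regret per round near $x$. Also, below level 1, a rotted incumbent is demoted by one level and kept, because the agent needs something to pull while it waits.

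**Algorithm 1: Paced Challenges.** *Input:* $T$, a delay $d$, and a number of slots $M'\ge2$.

```
x ← 1; take a new arm as the incumbent
repeat                                             (a phase at level x)
  for j = 0, 1, 2, ...                             (a cycle)
    take min{2^j, M'−1} new arms as candidates; u ← 0
    while a candidate remains and u < u_x          (a step)
      u' ← min{2u+1, u+d, u_x}
      for each remaining candidate a, and i = u+1, ..., u'
        pull the incumbent ⌈1/(x√i)⌉ times         (pacing)
        pull a once
      pull the incumbent d times                   (waiting)
      discard each candidate whose u' pulls fail at x/4; u ← u'
    if a candidate remains                         (promotion)
      make one the incumbent and discard all other arms
      x ← x/2; start a new phase

Before every pull, consider the incumbent's pulls in the current phase
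that were made at least d rounds ago. If they fail at 2x: (demotion)
  discard the candidates
  if x < 1 then x ← 2x, else replace the incumbent by a new arm
  start a new phase
```

For $M\ge2$, the policy $\pi_m$ runs $m'=\min\{m,\lfloor M/2\rfloor\}$ copies of Algorithm 1, called *threads*, in round-robin order. Each thread has its own arms, $M'=\lfloor M/m'\rfloor$ slots, and delay $d=\lceil D/m'\rceil$ measured in its own rounds. Interleaving copies to shorten a delay is due to Weinberger and Ordentlich [14].

For $M=1$ there is no room for an incumbent, and $\pi_1$ is the following policy.

**Algorithm 2: One Slot.** *Input:* $T$ and $D$.

```
Z ← 1
repeat
  x ← the smallest power of two that is at least min{1, Z/T}
  take a new arm and pull it until its observed pulls fail at x
  Z ← Z + D + min{√(n−D), 1/x}, where n is its number of pulls
```

**Theorem 3.1.** *For every $\beta>0$ and every integer $1\le m\le\min\{M,D\}$, the policy $\pi_m$ satisfies*

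$$W^{\pi_m}(S,V)=\tilde O(\mathcal R_m(S,V))\qquad\text{for all }S\text{ and }V.$$

*Proof sketch.* The full proof is in Appendix A.2. Pacing makes a round at level $x$ cost $\tilde O(x)$ on average, apart from $\tilde O(d)$ per unit of rotting. A demotion from level $x$, or the rejection of a good candidate there, requires an arm that has rotted by order $x$. There are $O(k(x))$ such arms. Hence the expected time spent at level $x$ is $\tilde O((m+k(x))(\theta(x)+d))$. We then sum over levels. ∎

The policy $\pi_0$ that pulls a new arm in every round has regret at most $T$. With known budgets and known $\beta$, we can therefore attain

$$\mathcal R^*(S,V)=\min\Big\{T,\ \min_{1\le m\le\min\{M,D\}}\mathcal R_m(S,V)\Big\}.$$

For $D=1$, this reduces to the upper bounds of [1].

**Slow Rotting and Abrupt Rotting.** Write $\langle A\rangle_p=A^{1/p}T^{1-1/p}$. The next corollary, proved in Appendix A.3, evaluates $\mathcal R^*$.

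**Corollary 3.2.** *Let $\beta\ge1$. Up to constant factors, $\mathcal R^*$ is the minimum of $T$ and the following expression. For slow rotting ($S=T$), it is*

$$\begin{cases}\langle D\rangle_{\beta+1}+\langle DV\rangle_{\beta+2}&\text{for }M=1,\\ D+\langle1\rangle_{\beta+1}+\langle V\rangle_{\beta+2}+\langle\Lambda\rangle_\beta+\langle\Lambda V\rangle_{\beta+1}&\text{for }M\ge2.\end{cases}$$

*For abrupt rotting with $V\ge S$, it is*

$$\begin{cases}DV+\langle DS\rangle_{\beta+1}&\text{for }M=1,\\ D+(1+\Lambda)V+\langle S\rangle_{\beta+1}+\langle\Lambda S\rangle_\beta+\langle DV/T\rangle_{\beta+2}+\langle\Lambda DV/T\rangle_{\beta+1}&\text{for }M\ge2.\end{cases}$$

With one slot, delay multiplies the rotting budgets by $D$. This applies to every policy that never returns to an arm, including those of [1, 2]. With two or more slots, the memory constraint enters through $D/M$ and with different exponents. For example, under slow rotting with $\beta=1$, the term $\sqrt{DVT/M}$ falls below $V^{1/3}T^{2/3}$ exactly when $M\ge D(V/T)^{1/3}$.

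The last two terms of the abrupt rate are slow-rotting terms with budget $DV/T$. They are the cost of finding enough good arms to rotate among, and the first of them remains when $M=\infty$.

**Case of Bounded Means.** If drops cannot be large, $m$ can be chosen online. The proof is in Appendix A.4.

**Theorem 3.3.** *There is a policy, using only $T$, $D$ and $M$, whose expected regret is $\tilde O(D+\Psi_1)$ for all $\beta,S,V$ against every adversary that keeps all means in $[0,1]$.*

## 4 Regret Lower Bounds

In this section the noise is standard Gaussian, and the reservoir is any distribution satisfying (1). Policies may be randomized and may know the reservoir.

**Theorem 4.1.** *For every policy and all $S,V$, some adversary that keeps all means in $[0,1]$ forces expected regret $\tilde\Omega(D+\Psi_1)$.*

The proof is in Appendix A.5. It shows that Theorem 3.3 is tight. Our main lower bound says that the policies $\pi_m$ exhaust the possible trade-offs.

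**Theorem 4.2.** *Let $\pi$ be any policy whose expected regret without rotting is at most $\bar\Delta T/2$. There is an integer $1\le m\le\min\{M,D\}$ such that*

$$W^\pi(S,V)=\tilde\Omega(\mathcal R_m(S,V))\qquad\text{for all }S\text{ and }V.$$

*Proof sketch.* The full proof is in Appendix A.6. We define $D/m$ from the expected number of times that $\pi$, without rotting, repeats an arm within $D$ rounds. A single drop of size $V$ then costs order $DV/m$. A second-moment argument shows that $\pi$ spreads its pulls over at least order $m$ arms. Supplying that many good arms is as costly as replacing $m$ rotted ones. ∎

A policy excluded from Theorem 4.2 is dominated by $\pi_0$ up to a factor of two. Combining this with Theorem 3.1 gives the following.

**Corollary 4.3.** *For all $\beta>0$ and all $D,M,S,V$,*

$$\inf_\pi W^\pi(S,V)=\tilde\Theta(\mathcal R^*(S,V)).$$

*Moreover, for every policy $\pi$ there is $m\in\{0,\dots,\min\{M,D\}\}$ such that $W^{\pi_m}(S,V)=\tilde O(W^\pi(S,V))$ for all $S,V$.*

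**Remark 4.4.** Let $\beta=1$. Suppose a policy has expected regret $R_0\le\bar\Delta T/2$ without rotting. Taking $V=0$ in Theorem 4.2 gives $m=\tilde O(R_0^2/T)$, and therefore

$$R_0^2\cdot W^\pi(1,V)=\tilde\Omega(DVT).$$

Take $M=\infty$ and $D=V=\sqrt T$. A policy that is optimal without rotting then suffers regret $\tilde\Omega(T)$ from one drop, although the minimax regret is $\tilde\Theta(T^{2/3})$.

## 5 Conclusion

With delayed rewards, stored arms serve two purposes: they allow candidates to be tested in parallel, and they spread the exposure to a drop that has not yet been observed. We determined the value of both up to logarithmic factors. When the rotting budgets are unknown, the only choice left to the agent is the number of arms in rotation.

## A Appendix

### A.1 Limitations & Discussion

We have not optimized the logarithmic factors, and we report no experiments. The upper bounds hold whenever every reward arrives within $D$ rounds, which includes batches of length $D$. The lower bounds use a delay of exactly $D$, and random delays may allow smaller regret. Gaussian noise is used only in Case 4 of Lemma A.3, which is needed only for $\beta<1$. As in [1], the top of the reservoir is known and switching between arms is free.

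### A.2 Proof of Theorem 3.1: Regret Upper Bound

**Preliminaries.** A promotion out of level $x$ requires $u_x\le T$. So in both algorithms $x$ is always a power of two in $[1/T,1]$, and there are $O(L)$ levels.

An arm is *drawn at level $x$* if it is first pulled as a candidate in a phase at level $x$, or by Algorithm 2 with threshold $x$. Let $K_x$ be the number of such arms. Let $V(a)$ be the total rotting of arm $a$, and let $\kappa_x$ be the number of arms with $V(a)>x/8$. Then $\kappa_x\le8k(x)$.

Set $h_x=\lceil5L/(c_1(x/8)^\beta)\rceil$, and regard Algorithm 2 as a single thread. Let $\mathcal E$ be the event that both of the following hold:

- For every run of $u$ successive pulls of an arm, the sum of the noise is at most $\omega(u)$ in absolute value.
- Among any $h_x$ successive arms drawn at level $x$ by one thread, some arm has $\Delta(a)<x/8$.

By Lemma A.4 and a union bound over starting rounds and lengths, the first property fails with probability at most $2T^{-4}$. A union bound over starting rounds shows that the second fails with probability at most $T^{-4}$. Regret is always at most $T(1+V)\le2T^2$, so $\mathcal E^c$ contributes $O(1)$ to its expectation.

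On $\mathcal E$, a run of $u$ pulls of an arm $a$ has three properties.

- **(F1)** If it fails at $z$, then $\Delta(a)+V(a)>z$.
- **(F2)** If it does not fail at $z$, its gaps sum to at most $uz+2\omega(u)$. The same quantity bounds $u\Delta(a)$.
- **(F3)** If it does not fail at $z$ and $\Delta(a)\ge2z$, then $u\le192L/\Delta(a)^2$. This follows from (F2).

By (1),

$$\mathbb E\frac1{\max\{\Delta(a),x\}}=1+\int_x^1\frac{\mathbb P(\Delta(a)<y)}{y^2}\,dy\le CL(1+x^{\beta-1}).$$

The decision to draw an arm is independent of its initial gap. Hence

$$\mathbb E\sum_{a\text{ drawn at level }x}\frac1{\max\{\Delta(a),x\}}\le CL(1+x^{\beta-1})\,\mathbb E[K_x].\tag{3}$$

**Case 1: $M\ge2$.** Since $m/3\le m'\le m$, we may assume $m'=m$. Then $d\le2D/m$ and $d/M'\le4\Lambda$. Let $T_x$ be the total number of rounds spent at level $x$, summed over threads.

On $\mathcal E$, an incumbent at level $x$ always has initial gap at most $x$. This holds at level 1 and is preserved by demotion. A candidate promoted out of level $x$ has $\Delta(a)\le x/4+2\omega(u_x)/u_x\le x/2$ by (F2).

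**Lemma A.1.** *On $\mathcal E$, the regret is at most $CL\big(\sum_xxT_x+dV\big)$.*

*Proof.* Consider a candidate $a$ at level $x$ that receives $n_a\ge1$ pulls as a candidate. Let $u$ be its number of pulls at the last test it passed, with $u=0$ if there is none. Then $n_a-u\le\min\{u+1,d\}$. By (F2) and $u\le u_x$, its regret is at most

$$\frac{ux}4+2\omega(u)+(u+1)\Delta(a)+dV(a)\le\frac{ux}2+4\omega(u)+1+dV(a)\le C\sqrt{Ln_a}+dV(a).$$

Its pulls were preceded by at least $\sum_{i\le n_a}1/(x\sqrt i)\ge\sqrt{n_a}/x$ pacing pulls at level $x$. So the terms $C\sqrt{Ln_a}$ at level $x$ sum to at most $C\sqrt L\,xT_x$.

Next consider an incumbent $a$ that receives $u\ge1$ pulls in a phase at level $x$. Just before the last of these pulls, the tested run did not fail at $2x$. That run contains all but at most $d$ of the $u$ pulls. The regret of $a$ in the phase is therefore at most

$$2xu+2\omega(u)+\min\{d,u\}(x+V(a))\le4xu+12L/x+dV(a).$$

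An arm is the incumbent in at most one phase per level, so the terms $dV(a)$ sum to $O(LdV)$.

It remains to sum the terms $12L/x$. An arm promoted out of level $x_0$ contributes at most $48L/x_0\le x_0u_{x_0}$ over all its phases as incumbent. We charge this to its $u_{x_0}$ pulls as a candidate at level $x_0$. An incumbent taken directly from the reservoir has only one phase, at level 1, where $12L\le12Lu$. ∎

**Lemma A.2.** *For every level $x$,*

$$\mathbb E[T_x\mathbf 1_{\mathcal E}]=\tilde O\big((m+k(x))(\theta(x)+d)\big).$$

*Proof.* We count phases, candidates and rounds on $\mathcal E$.

*Phases.* By (F1), an arm demoted from level $y$ has $V(a)>y$. Each arm is demoted from a given level at most once. Thus there are at most $\kappa_x$ demotions from level $x$, and at most $\kappa_x$ from level $x/2$. Between two promotions out of level $x$, a thread must have a demotion from level $x/2$. Counting also one unfinished phase per thread, the number $P_x$ of phases at level $x$ satisfies

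$$P_x\le2\kappa_x+2m.$$

*Candidates.* Fix a phase. Suppose its cycles other than the last contain $n$ candidates, of which $g$ have $\Delta(a)<x/8$. The definition of $\mathcal E$ gives $n<(g+1)h_x$. All $n$ candidates failed at $x/4$, so by (F1) those $g$ have $V(a)>x/8$. The last cycle has at most $n+1$ candidates. Summing over phases,

$$K_x\le2h_x(\kappa_x+P_x)\le6h_x(\kappa_x+m).$$

Since $K_x\le T$ always, $\mathbb E[K_x]=\tilde O((m+k(x))x^{-\beta})$.

*Rounds.* By (F3), $n_a\le2u+1$ and $n_a\le u_x$, a candidate has $n_a\le769L/\max\{\Delta(a),x\}^2$. Its own pulls and its pacing pulls take at most

$$2n_a+\frac{2\sqrt{n_a}}x\le\frac{CL}{x\max\{\Delta(a),x\}}$$

rounds. Each phase may also end with at most $1/x$ pacing pulls that are not followed by a candidate pull.

All but $O(L)$ steps of a cycle increase $u$ by $d$. Hence waiting takes at most $CdL+\max_an_a$ rounds per cycle, where the maximum is over that cycle's candidates. All but $O(L)$ cycles of a phase draw $M'-1\ge M'/2$ candidates. So there are at most $CLP_x+2K_x/M'$ cycles at level $x$. Altogether,

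$$T_x\le C\Big((dL^2+1/x)P_x+L\Lambda K_x+\frac Lx\sum_{a\text{ drawn at level }x}\frac1{\max\{\Delta(a),x\}}\Big).$$

Take expectations and apply (3). The claim follows because $x^{-\beta}(\Lambda+x^{-1}+x^{\beta-2})=\theta(x)$ and $1/x\le\theta(x)$. ∎

We also have $T_x\le T$ and $xd(m+k(x))\le2D+2DV/m$. Lemma A.2 therefore gives $x\,\mathbb E[T_x\mathbf 1_{\mathcal E}]=\tilde O(\mathcal R_m)$. Summing over levels in Lemma A.1 completes Case 1.

**Case 2: $M=1$.** Work on $\mathcal E$. Consider an arm $a$ with threshold $x$ and $n$ pulls, and put $u=\max\{n-D,0\}$. Its first $u$ pulls do not fail at $x$. By (F2) and $\sqrt u\le xu+\min\{\sqrt u,1/x\}$, its regret is at most

$$xu+2\omega(u)+D(1+V(a))\le C\sqrt L\big(xn+D+\min\{\sqrt u,1/x\}\big)+DV(a).$$

Let $Z$ be the final value of the counter. Every threshold used is at most $2Z/T$. Summing over arms, including the unfinished last one, gives

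$$R^{\pi_1}(T)\le C\sqrt L\,(Z+D+\sqrt T)+DV.\tag{4}$$

Write $Z=1+\sum_xZ_x$, where $Z_x$ collects the increments made at level $x$. We bound $Z_x$ in two ways.

First, an arm at level $x<1$ is started only when the counter is at most $xT$. At level 1, each increment is at most twice the arm's number of pulls. Thus $Z_x\le2xT+D+\sqrt T$ at every level.

Second, by (F1), a discarded arm drawn at level $x$ with $\Delta(a)<x/8$ has $V(a)>x/8$. Hence $K_x\le(\kappa_x+2)h_x$. By (F3), each increment is at most $D+C\sqrt L/\max\{\Delta(a),x\}$. Now (3) gives

$$\mathbb E[Z_x\mathbf 1_{\mathcal E}]=\tilde O\big((1+k(x))x^{-\beta}(D+x^{\beta-1})\big)=\tilde O\big(x(1+k(x))\theta(x)\big).$$

Together, the two bounds give $\mathbb E[Z\mathbf 1_{\mathcal E}]=\tilde O(\Psi_1+D+\sqrt T)$. Taking $x=T^{-1/2}$ in (2) shows that $\Psi_1\ge\sqrt T$. The theorem now follows from (4). ∎

### A.3 Proof of Corollary 3.2: Explicit Rates

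We first record a fact that holds for every $\beta>0$. Suppose $V\le S$, and let $m^*$ be the largest power of two not exceeding $\min\{1+V,M,D\}$. Then $m^*\le1+k(x)$ for all $x$, so $\Psi_{m^*}\le2\Psi_1$. Since $\theta(1)\ge1+\Lambda$,

$$\min\{T,DV/m^*\}\le2D+2\min\{T,(1+\Lambda)V\}\le2D+2\Psi_1.$$

Consequently,

$$\min\{T,\mathcal R_{m^*}\}\le4(D+\Psi_1)\qquad\text{whenever }V\le S.\tag{5}$$

Now let $\beta\ge1$, so the term $x^{-2}$ in $\theta$ can be dropped at the cost of a constant. For $p\ge1$,

$$\max_{0<x\le1}x\min\{T,Ax^{-p}\}=\min\{T,\langle A\rangle_p\}.\tag{6}$$

For slow rotting, (5) shows that $\mathcal R^*$ has order $D+\Psi_1$. Since $S=T$ and $\theta\ge1$, we may replace $k(x)$ by $V/x$ in $\Psi_1$. Applying (6) term by term gives the stated rates.

For $V\ge S$ we have $k(x)=S$, and (6) settles the case $M=1$. For $M\ge2$, the terms containing $S$ also follow from (6). It remains to minimize $DV/m+f_1(m)+f_2(m)$, where $f_1(m)=\langle m\rangle_{\beta+1}$ and $f_2(m)=\langle\Lambda m\rangle_\beta$.

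The decreasing function $DV/m$ crosses $f_1$ and $f_2$ at the values $A_1=\langle DV/T\rangle_{\beta+2}$ and $A_2=\langle\Lambda DV/T\rangle_{\beta+1}$. So the minimum is at least $A=\max\{DV/\min\{M,D\},A_1,A_2\}$. Conversely, $m=\lceil DV/A\rceil$ is admissible. It gives $DV/m\le A$ and, by subadditivity, $f_i(m)\le f_i(1)+A_i\le f_i(S)+A_i$. ∎

### A.4 Proof of Theorem 3.3: Bounded Means

Here $\rho_t\le1$, so we may replace $V$ by $\min\{V,S\}$. This does not change $k(x)$. Regret is also at most $T$. By Theorem 3.1 and (5), $\pi_{m^*}$ has expected regret at most some $Q=\tilde O(D+\Psi_1)$.

We restart when the observed loss is too large, an idea used in [7]. In stage $j=0,1,\dots$, set $b_j=2^j(D+2\omega(T))$. For each power of two $m\le\min\{M,D\}$ in turn, run $\pi_m$ from scratch until its observed total loss exceeds $b_j$.

By Lemma A.4, with probability at least $1-2T^{-4}$ the noise sum over every interval of rounds is at most $\omega(T)$ in absolute value. The complementary event contributes $O(1)$ to the expected regret, so we work on this event.

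A run in stage $j$ has regret at most $b_j+\omega(T)+D\le2b_j$, because each unobserved pull has gap at most 1. Stage $j$ therefore costs $O(Lb_j)$. A run that is stopped has regret at least $b_j/2$. By Markov's inequality applied to the run of $\pi_{m^*}$, stage $j+1$ is reached with probability at most $2Q/b_j$. Its expected cost is thus $O(LQ)$.

A stage with $b_j>2T$ never ends, so there are $O(L)$ stages. Stage 0 costs $\tilde O(D+\sqrt T)=\tilde O(D+\Psi_1)$. ∎

### A.5 Proof of Theorem 4.1: The Cost of Replacing Arms

Write $R$ for the expected regret in the environment under consideration. Label the arms in order of their first pulls.

If an arm is first pulled in round $s$, call its pulls in rounds $s,\dots,s+D-1$ *blind*. All decisions in these rounds depend only on the agent's randomness and on rewards generated before round $s$. They are therefore independent of the arm's initial gap. If $B$ is the total number of blind pulls, it follows that

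$$R\ge\bar\Delta\,\mathbb E[B]\ge\bar\Delta D.\tag{7}$$

The second inequality holds because the first $D$ pulls are blind.

The next lemma limits the supply of good arms. Its first case is the counting idea behind the lower bounds of [1, 4]. The next two cases use delay and memory, and the last is a standard change of measure.

**Lemma A.3.** *There is a constant $c_0>0$ with the following property. Let $0<x\le1$ and $H\in[T]$, and let $q$ be an integer with $1\le q\le c_0\theta(x)/L$. Suppose that either there is no rotting, or the adversary acts as follows: whenever an arm of mean $\mu$ receives its $q$-th pull before round $H$, its mean is lowered by $\min\{x,\mu\}$. Let $n_a$ count the pulls of $a$ in the first $H$ rounds, and put*

$$U=\sum_{a:\,\Delta(a)<x}\min\{n_a,q\}.$$

*Then $\mathbb E[U]\le CR/x+H/8$.*

*Proof.* At least one term $\vartheta$ of $\theta(x)$ satisfies $q\le3c_0\vartheta/L$.

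*Case 1: $\vartheta=x^{-\beta-1}$.* The number of arms drawn is at most $B$, and each is drawn independently of its gap. By (1) and (7), $\mathbb E[U]\le qc_2x^\beta\,\mathbb E[B]\le CR/x$.

For the next two cases, call an arm first pulled in round $s$ *mature* if $s+D-1\le H$ and it belongs to $\mathcal M_{s+D-1}$. Let $N$ count the mature arms. Being mature is independent of the initial gap, and all other arms have only blind pulls in the first $H$ rounds. Thus

$$\mathbb E[U]\le\mathbb E[B]+qc_2x^\beta\,\mathbb E[N].\tag{8}$$

*Case 2: $\vartheta=\Lambda x^{-\beta}$.* Each mature arm occupies a slot for $D$ of the first $H$ rounds, so $N\le H/\Lambda$. The last term of (8) is at most $3c_0c_2H$, which is at most $H/8$ for small $c_0$.

*Case 3: $M=1$ and $\vartheta=Dx^{-\beta-1}$.* Each mature arm receives $D$ blind pulls, so $N\le B/D$. Then (7) and (8) give $\mathbb E[U]\le CR/x$.

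*Case 4: $\vartheta=x^{-2}$.* Choose $C_1\ge1$ with $c_1C_1^\beta\ge2c_2$. For small $c_0$ we have $q(C_1x)^2\le1/(32L)$. In particular $C_1x\le1$, and (1) gives

$$\mathbb P(x\le\Delta(a)<C_1x)\ge c_2x^\beta\ge\mathbb P(\Delta(a)<x).\tag{9}$$

Fix an arm label $a\le H$, and let $\mathbb P_g$ be the law given $\Delta(a)=g$. Take $g<x\le g'<C_1x$ and put $\epsilon=g'-g$.

The variable $\min\{n_a,q\}$ is determined by the history up to the $q$-th pull of $a$ or round $H$, whichever comes first. Until then $a$ has not rotted. Under $\mathbb P_g$, the log-likelihood ratio of this history against $\mathbb P_{g'}$ is the sum of $\epsilon\eta_t+\epsilon^2/2$ over at most $q$ pulls. By Lemma A.4, it exceeds 1 with probability at most $\exp(-1/(8q\epsilon^2))\le T^{-4}$. Hence

$$\mathbb E_g[\min\{n_a,q\}]\le e\,\mathbb E_{g'}[n_a]+HT^{-4}.$$

Integrate over $g$ and $g'$, use (9), and sum over $a$. This yields

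$$\mathbb E[U]\le e\,\mathbb E\sum_{a:\,\Delta(a)\ge x}n_a+HT^{-3}\le eR/x+H/8.\qquad∎$$

We now prove the theorem. Let $x$ attain the maximum in $\Psi_1$, and put $q=\lfloor c_0\theta(x)/L\rfloor$.

Suppose first that $q\ge1$. Use the adversary of Lemma A.3 with $H=\min\{T,(\lfloor k(x)\rfloor+1)q\}$. It makes at most $\lfloor(H-1)/q\rfloor\le k(x)$ drops, each of size at most $x$. So it respects both budgets and keeps the means in $[0,1]$. At most $U$ of the first $H$ pulls have gap below $x$. Therefore

$$R\ge x(H-\mathbb E[U])\ge\tfrac78xH-CR,$$

which gives $R\ge cxH=\tilde\Omega(\Psi_1)$.

Suppose instead that $q=0$. Then $\theta(x)<L/c_0$, so $\Psi_1\le CL\min\{T,j+1\}$ with $j=\lfloor\min\{S,V\}\rfloor$. Let the adversary set the mean of the pulled arm to zero after each of the first $j$ rounds. Each of the first $\min\{T,j+1\}$ pulls is then of a new arm or of an arm with mean zero. Thus $R\ge\bar\Delta\min\{T,j+1\}=\tilde\Omega(\Psi_1)$.

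In both cases (7) supplies the term $D$. ∎

### A.6 Proof of Theorem 4.2: The Cost of Rotation

All expectations in this proof refer to the environment without rotting, where the expected regret is $R_0\le\bar\Delta T/2$. By (7), $\mathbb E[B]\le T/2$.

Let $Y_t$ be the number of pulls of arm $a_t$ in rounds $t+1,\dots,\min\{t+D,T\}$. Define

$$z=\max_t\mathbb E[Y_t],\qquad m_0=\frac D{1+2z}\in[1/3,D].$$

These quantities do not depend on $S$ or $V$.

**Step 1: one drop costs order $DV/m_0$.** Consider the adversary that makes a single drop of size $V$ after a fixed round $t$. Actions through round $t+D$ depend only on $r_1,\dots,r_t$ and the agent's randomness, so the drop does not affect them. The expected regret is therefore at least $V\,\mathbb E[Y_t]$.

The drop also does not affect whether $a_t$ is ever pulled again. The number of rounds whose arm is never pulled again equals the number of arms drawn, which is at most $B$. So for some $t$, the arm $a_t$ is pulled again with probability at least $1/2$. Together,

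$$W^\pi(S,V)\ge V\max\{z,1/2\}\ge\frac{DV}{4m_0}.\tag{10}$$

**Step 2: a second-moment bound.** Let $D\le H\le T$. Split the first $H$ rounds into at most $2H/D$ windows of length at most $D$. Let $n_{w,a}$ count the pulls of arm $a$ in window $w$. Every pair of pulls of one arm in one window is counted by some $Y_t$. Hence

$$\mathbb E\sum_{w,a}n_{w,a}^2\le H+2\sum_{t\le H}\mathbb E[Y_t]\le\frac{HD}{m_0}.\tag{11}$$

**Step 3: $m_0\le8M$.** Take $H=T$. A pull that is not blind uses an arm that was in memory before its window began. So the $T-B$ such pulls fall on at most $2MT/D$ pairs $(w,a)$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\sum_{w,a}n_{w,a}^2\ge\frac{D\,(T-\mathbb E[B])^2}{2MT}\ge\frac{TD}{8M}.$$

Comparing with (11) proves the claim.

**Step 4: rotation is costly even without rotting.** Fix $x\in(0,1]$. Put $q=\lfloor c_0\theta(x)/L\rfloor$ and $H=\min\{T,\lfloor m_0q/4\rfloor\}$.

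Suppose $H\ge D$, so that $q\ge1$. Let $n_a=\sum_wn_{w,a}$. By (11) and Cauchy–Schwarz, $\mathbb E\sum_an_a^2\le2H^2/m_0$. Thus

$$\mathbb E\sum_{a:\,n_a>q}n_a\le\frac{2H^2}{m_0q}\le\frac H2.$$

Of the remaining pulls in the first $H$ rounds, at most $U$ have gap below $x$. Lemma A.3 gives

$$R_0\ge x\,(H/2-\mathbb E[U])\ge\tfrac38xH-CR_0,$$

so $R_0\ge cxH$. If $H<D$, the same conclusion follows from (7). Using (7) once more, in both cases $R_0\ge cx(H+D)$.

Since $\theta(x)<(q+1)L/c_0$ and $m_0\le D$, we have $\min\{T,m_0\theta(x)\}\le CL(H+D)$. The adversary may choose not to rot at all, so for all $S,V$,

$$W^\pi(S,V)\ge R_0\ge\frac cL\max_{0<x\le1}x\min\{T,m_0\theta(x)\}.\tag{12}$$

**Conclusion.** Set $m=\min\{\lceil m_0\rceil,M\}$. Then $1\le m\le\min\{M,D\}$, and $m_0/8\le m\le3m_0$ by Step 3 and $m_0\ge1/3$. Moreover,

$$\Psi_m\le\Psi_1+\max_{0<x\le1}x\min\{T,m\theta(x)\}.$$

Theorem 4.1, (10) and (12) now bound each term of $\mathcal R_m(S,V)$ by $\tilde O(W^\pi(S,V))$. ∎

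### A.7 A Concentration Inequality

**Lemma A.4.** *Let $\xi_t\in\{0,1\}$ be determined before $\eta_t$ is drawn, with $\sum_t\xi_t\le u$. For every $y>0$,*

$$\mathbb P\Big(\max_n\sum_{t\le n}\xi_t\eta_t\ge y\Big)\le e^{-y^2/(2u)}.$$

*The same bound holds with $-\eta_t$ in place of $\eta_t$.*

*Proof.* This is the standard maximal form of the Azuma–Hoeffding inequality. Apply Ville's inequality to the nonnegative supermartingale $\exp\big(\sum_{t\le n}\xi_t(\lambda\eta_t-\lambda^2/2)\big)$ with $\lambda=\pm y/u$. ∎
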